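# Beyond the Spectral Gap and the Diameter: The Optimal Rate of Decentralized Constrained Smooth Convex Optimization on Fixed Undirected Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider $n$ agents on a known, fixed, connected undirected graph $\mathcal G$ of diameter $\Delta$. They minimize the sum of their convex $L$-smooth objectives over a common closed convex set. Existing $O(1/t^2)$ bounds on the error after $t$ communication rounds carry a network factor equal to the inverse spectral gap or to $\Delta^2$. We show that the correct factor is a different graph invariant $\nu(\mathcal G)$, defined by a semidefinite program. Over a ball of radius $R$, the optimal worst-case error is $\Theta(nLR^2\nu(\mathcal G)/t^2)$ for every graph and every $t\ge16\Delta^2$, with universal constants. Message sizes are unrestricted in this statement. The lower bound covers randomized first-order algorithms that make a bounded number of bounded queries, in sufficiently high dimension. The upper bound is attained by an accelerated dual averaging method in which the agents have unequal masses. A version that sends at most two vectors to each neighbor per round is within a factor $O(\log n)$ of the optimal error. After $O(\Delta\log(2\Delta))$ rounds, its bound is never worse in order than the spectral-gap bound or the diameter bound, and on some graphs it is smaller than both by a factor of order $n^{2/3}$.

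**Index Terms**—Decentralized optimization, constrained optimization, acceleration, dual averaging, communication complexity, semidefinite programming.

## I. INTRODUCTION

In decentralized optimization, each node of a network knows one summand of the objective and talks only to its neighbors. The basic performance measure is the error after $t$ communication rounds, as a function of $t$ and of the network. Below, each of the $n$ summands is convex and $L$-smooth, $R$ bounds the initial distance to a minimizer, $\Delta$ is the diameter of the graph, and $\beta$ is the second largest singular value of a mixing matrix.

For unconstrained problems, EXTRA [2] and gradient tracking [3] have an $O(1/t)$ rate. Li and Lin [4] combined accelerated gradient tracking with Chebyshev mixing and obtained an error of order $nLR^2/((1-\beta)t^2)$. One may instead run a centralized accelerated method and sum the gradients along a spanning tree, which gives $nLR^2\Delta^2/t^2$ [5], [6].

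For constrained problems, decentralized dual averaging was introduced in [7]. Liu, Shi, Li and Du [1], whose paper is our starting point, developed two versions for smooth objectives on a compact set. FDDA has rate $O(1/t)$, and ADDA has rate $O(1/t^2+1/t)$ [1, Theorems 1 and 2]. The accelerated penalty method of [8] has a rate of the latter form. Ye and Chang [9] later reached the optimal dependence on the spectral gap for composite objectives, and the spanning-tree method also handles constraints. Recent work on stochastic gradients [10] and slowly varying networks [11] continues to measure the network spectrally. Bounds adapted to individual graphs have been studied for stochastic-gradient models with computation times or bandwidth limits [12], [13].

The factors $1/(1-\beta)$ and $\Delta^2$ both come with lower bounds [5], [6]. However, the first lower bound uses a specially chosen graph for each value of the gap. The second controls only the smoothness of the sum, so that a few distant agents may carry all the curvature. This leaves the following question: *on a given graph, with every local objective $L$-smooth as in [1], what is the best possible rate?* We answer it up to a universal constant, for $t\ge16\Delta^2$ and in high dimension.

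- We propose mass-weighted decentralized dual averaging (MDDA). Under the smoothness assumption of [1], and without boundedness of the constraint set, every agent has error $O(nL\nu(\mathcal G)d(x^*)/t^2)$ once $t\ge\max\{4,4\Delta\log_2t\}$. Here $d$ is the prox-function. The parameters are computed from the graph beforehand, and messages contain up to $n$ vectors. With two vectors per message, the same bound holds with a classical invariant $\nu_+(\mathcal G)$ in place of $\nu(\mathcal G)$, where
$$\nu\le\nu_+\le\min\Big\{8\nu\ln n,\ \frac1{2(1-\beta)},\ \Delta^2\Big\}.$$
- For every graph and every $t\ge\Delta^2$, we prove the lower bound $nLR^2\nu(\mathcal G)/(60t^2)$. It holds in sufficiently high dimension for randomized first-order algorithms with arbitrary messages and a bounded number of bounded queries. No linear-span assumption is made.

The two bounds meet because of an exact duality. The feasible points of one convex problem give parameters for MDDA, and the feasible points of its dual give hard instances.

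**Notation:** The norm $\|\cdot\|$ is Euclidean, also for stacked vectors, and $\mathbf 1$ is the all-ones vector. For a family $(u_i)$ with at least $n$ members, $\bar u=\frac1n\sum_{i\le n}u_i$ and $V(u)=\sum_{i\le n}\|u_i-\bar u\|^2$. Matrices act blockwise on stacked vectors. The Bregman divergence of $h$ is $D_h(x,y)=h(x)-h(y)-\langle\nabla h(y),x-y\rangle$.

## II. PROBLEM STATEMENT AND PRELIMINARIES

### A. Problem Statement

The problem is
$$\min_{x\in\mathcal X}\ f(x)=\sum_{i=1}^nf_i(x),\tag{1}$$
where $\mathcal X\subseteq\mathbb R^m$ is closed, convex and known to all agents, and only agent $i$ has access to $f_i:\mathbb R^m\to\mathbb R$. We assume that a minimizer $x^*$ exists and write $f^*=f(x^*)$.

**Assumption 1.** Every $f_i$ is convex and differentiable, and $\nabla f_i$ is $L$-Lipschitz on $\mathcal X$.

**Assumption 2.** The graph $\mathcal G=(\{1,\dots,n\},\mathcal E)$ is fixed, undirected and connected, with $n\ge2$. Algorithm parameters may depend on $\mathcal G$.

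In one *round*, every agent may send a message to each neighbor. The hop distance between $i$ and $j$ is $\ell_{ij}$, and $\Delta=\max_{i,j}\ell_{ij}$.

### B. Preliminaries

**Definition 1.** A *prox-function* is a continuous, 1-strongly convex $d:\mathcal X\to\mathbb R$ whose minimum value is $0$. Its minimizer is denoted by $x_0$, and
$$\nabla d^*(-q)=\arg\min_{x\in\mathcal X}\{\langle q,x\rangle+d(x)\}.$$

In particular, $d(x)\ge\frac12\|x-x_0\|^2$. Let $\Pi$ be the orthogonal projector onto the linear span of $\mathcal X-\mathcal X$. Since smoothness is assumed only on $\mathcal X$, we need the following known form of the Baillon–Haddad theorem; see [14].

**Lemma 1.** Under Assumption 1, for all $x,y\in\mathcal X$,
$$\|\Pi(\nabla f_i(x)-\nabla f_i(y))\|^2\le L\big(D_{f_i}(x,y)+D_{f_i}(y,x)\big).$$

*Proof.* Restrict $f_i$ to the affine hull of $\mathcal X$, where its gradient is $\Pi\nabla f_i$. Let $x,y$ be relative interior points. After mollification with a small enough radius, the Hessian lies between $0$ and $LI$ on the segment $[x,y]$. The gradient difference is then $H(x-y)$ with $0\preceq H\preceq LI$, and the claim follows from $H^2\preceq LH$. Let the radius tend to zero, and extend to $\mathcal X$ by continuity. ∎

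We next define the invariant that governs the rate.

**Definition 2.** A *kernel* on $\mathcal G$ is a real symmetric $n\times n$ matrix polynomial $K(\lambda)$ such that
$$\deg K_{ij}\le\ell_{ij},\qquad K(\lambda)\succeq0\ \text{ on }[0,1],\qquad K(0)\mathbf 1=0,\qquad\operatorname{tr}K(0)=1.$$
We set
$$\nu(\mathcal G)=\frac1{4n}\max_K\ \mathbf 1^TK'(0)\mathbf 1.\tag{2}$$

The diagonal of a kernel is constant, because $\ell_{ii}=0$. All entries are therefore bounded by $1$ on $[0,1]$, and the maximum is attained. Positivity of a matrix polynomial on an interval has a standard semidefinite representation, so (2) is a semidefinite program.

**Definition 3.** The *spread constant* of Alon, Boppana and Spencer [15] is
$$\nu_-(\mathcal G)=\max\big\{V(p)/n:\ p\in\mathbb R^n,\ |p_i-p_j|\le1\text{ for all }\{i,j\}\in\mathcal E\big\}.$$
The number $\nu_+(\mathcal G)$ is the minimum of $\frac1n\sum_{\{i,j\}\in\mathcal E}w_{ij}$ over edge weights $w_{ij}\ge0$ that satisfy
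$$\sum_{\{i,j\}\in\mathcal E}w_{ij}(u_i-u_j)^2\ge V(u)\qquad\text{for all }u\in\mathbb R^n.\tag{3}$$

Up to normalization, $\nu_+$ is the reciprocal of Fiedler's absolute algebraic connectivity [16]. The duality theorem of [17], [18] states that
$$\nu_+(\mathcal G)=\max\big\{V(p)/n:\ p_1,\dots,p_n\in\mathbb R^n,\ \|p_i-p_j\|\le1\text{ for all }\{i,j\}\in\mathcal E\big\}.\tag{4}$$

## III. DEVELOPMENT OF ALGORITHMS

### A. Mass-Weighted Decentralized Dual Averaging

It helps to view the agents as particles joined by springs. The springs must be stiff enough to hold the agents together, and each particle must be heavy enough for an explicit step to be stable. The convergence rate will depend only on the total mass. We also allow particles that correspond to no agent.

**Definition 4.** A *design* on $\mathcal G$ consists of an integer $N\ge n$, a symmetric matrix $W\in\mathbb R^{N\times N}$, and a matrix $M=\operatorname{diag}(\mu_1,\dots,\mu_N)\succ0$ such that

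- **(D1)** $W\mathbf 1=0$ and $W\preceq M$;
- **(D2)** $u^TWu\ge V(u)$ for all $u\in\mathbb R^N$;
- **(D3)** $[(M^{-1}W)^k]_{ij}=0$ whenever $i,j\le n$ and $0\le k<\ell_{ij}$.

Its *mass* is $\mu=\sum_{i=1}^N\mu_i$.

Taking a coordinate vector in (D1) and (D2) shows that
$$\mu_i\ge1-1/n\ge1/2\qquad(i\le n).\tag{5}$$

The simplest examples are *edge designs*. Take weights satisfying (3), let $N=n$, let $W$ be the weighted Laplacian, and set $\mu_i=2\sum_jw_{ij}$. Then (D1) follows from $(u_i-u_j)^2\le2u_i^2+2u_j^2$, and (D2) and (D3) are immediate. The lightest edge design has mass $4n\nu_+$.

Indices $i>n$ are called *virtual agents*. They have $f_i=0$, $c_i=0$, and the prox-function $d_i(x)=\frac12\|x-x_0\|^2$ on all of $\mathbb R^m$. Real agents use $d_i=d$ on $\mathcal X$. Put
$$a=\frac1{88L},\qquad a_k=ak,\qquad A_k=\sum_{l=1}^ka_l=\frac{ak(k+1)}2.$$

The method runs in stages. A stage of length $T$ receives correction vectors $c_1,\dots,c_n$ that sum to zero. It starts from $y_{i,0}=z_{i,0}=x_0$ and $q_{i,0}=0$. For $k=1,\dots,T$ and $i\le N$, it performs
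$$
\begin{aligned}
x_{i,k}&=\frac{A_{k-1}}{A_k}y_{i,k-1}+\frac{a_k}{A_k}z_{i,k-1},\\
q_{i,k}&=q_{i,k-1}+\frac{a_k}{\mu_i}\Big(\nabla f_i(x_{i,k})-c_i+40L\sum_{j=1}^NW_{ij}x_{j,k}\Big),\\
z_{i,k}&=\nabla d_i^*(-q_{i,k}),\\
y_{i,k}&=\frac{A_{k-1}}{A_k}y_{i,k-1}+\frac{a_k}{A_k}z_{i,k}.
\end{aligned}\tag{6}
$$
Let $\omega_k=A_k/\sum_{l=1}^TA_l$ and $\hat g_i=\sum_{k=1}^T\omega_k\nabla f_i(x_{i,k})$. The stage returns
$$\hat x=\frac1n\sum_{i=1}^n\sum_{k=1}^T\omega_ky_{i,k}\in\mathcal X,\qquad c_i^+=\hat g_i-\frac1n\sum_{j=1}^n\hat g_j\quad(i\le n).\tag{7}$$
The two network averages in (7) are computed together in $2\Delta$ rounds, by one pass up and one pass down a breadth-first tree.

> **Algorithm 1** Mass-weighted decentralized dual averaging (MDDA)
>
> 1. Fix a design. Using the tree, set $c_i=\nabla f_i(x_0)-\frac1n\nabla f(x_0)$ for $i\le n$.
> 2. For $s=0,1,2,\dots$:
>    - Run (6) with $T=2^s$.
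>    - Compute (7) using the tree.
>    - Every agent adopts $\hat x$ as its estimate and replaces $c_i$ by $c_i^+$.

### B. Implementation With Virtual Agents

For an edge design, an iteration of (6) needs only the exchange of $x_{i,k}$ between neighbors. In a general design, no real agent stores the state of a virtual one. Virtual agents evolve linearly, so their effect can be written in terms of past iterates of real agents. Condition (D3) ensures that these iterates arrive in time.

**Lemma 2.** For every design, a stage of $T$ iterations of (6) can be executed by the real agents in $T$ rounds, with at most $n$ vectors per message.

*Proof.* See Appendix A. ∎

### C. Comparison With Existing Algorithms

Recursion (6) is accelerated dual averaging in the form of [19], which also underlies ADDA [1]. ADDA mixes the primal iterates, and its consensus errors produce the $O(1/t)$ term. MDDA applies the recursion exactly to a penalized objective, as the accelerated penalty method [8] does.

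Unlike in [8], the penalty does not grow. Its bias is removed by the corrections $c_i$, which are of the type used in DANE [20]. They are refreshed only $O(\log t)$ times, so the diameter enters the round count additively.

Agent-dependent stepsizes appear in, for example, [21], and optimized edge weights in [17]. A related observation for Markov chains is that allowing a nonuniform stationary distribution can remove bottlenecks [22]. Our contribution is to show that total mass controls the accelerated rate, and that the lightest design is optimal among all algorithms up to a constant.

The gain is in communication rounds. MDDA evaluates one gradient per iteration, like ADDA, whereas the Chebyshev and spanning-tree methods can use fewer gradients.

## IV. CONVERGENCE ANALYSIS

### A. Preliminaries and Supporting Lemmas

The first lemma of this section links the algorithm to the lower bound.

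**Lemma 3.** Every design has mass at least $4n\nu(\mathcal G)$. Conversely, every number $\mu>4n\nu(\mathcal G)$ is the mass of a design.

*Proof.* See Appendix B. ∎

**Lemma 4.** Let $r$ be any agent. Let $P$ be any nonnegative doubly stochastic matrix whose off-diagonal entries are supported on $\mathcal E$, with $\beta=\sigma_2(P)<1$. Then
$$\frac29\le\nu_-\le\nu\le\nu_+\le\min\Big\{8\nu_-\ln n,\ \frac1{2(1-\beta)},\ \frac1n\sum_{i=1}^n\ell_{ir}^2\Big\}.$$

*Proof.* See Appendix C. ∎

To measure the quality of the corrections, define
$$c_i^*=\nabla f_i(x^*)-\frac1n\nabla f(x^*),\qquad e(c)=\frac1L\sum_{i=1}^n\|\Pi(c_i-c_i^*)\|^2.$$

**Lemma 5.** Under Assumption 1, a stage of length $T$ with a design of mass $\mu$ satisfies
$$\max\{f(\hat x)-f^*,\ e(c^+)\}\le\frac{1584\,L\mu\,d(x^*)}{T^2}+\frac{e(c)}8.$$

*Proof.* See Appendix D. ∎

### B. Convergence Analysis for MDDA

**Theorem 1.** Let Assumptions 1 and 2 hold, and run Algorithm 1 with a design of mass $\mu$. Stage $s$ ends within $2^{s+1}+2\Delta(s+2)$ rounds from the start, and its output satisfies
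$$f(\hat x)-f^*\le\frac{3200\,L\mu\,d(x^*)}{4^s}.\tag{8}$$
Consequently, if $t\ge\max\{4,4\Delta\log_2t\}$, the estimate $\hat x_i(t)\in\mathcal X$ held by any agent $i$ after $t$ rounds satisfies
$$f(\hat x_i(t))-f^*\le\frac{204800\,L\mu\,d(x^*)}{t^2}.\tag{9}$$

*Proof.* Initialization takes $2\Delta$ rounds. By Lemma 2, stage $s$ takes $2^s+2\Delta$ rounds. This gives the round count.

Put $\Gamma=L\mu d(x^*)$, and let $e_s$ be the value of $e(c)$ at the start of stage $s$. Subtracting the mean does not increase a sum of squares, so (5) gives
$$e_0\le nL\|x_0-x^*\|^2\le2nLd(x^*)\le4\Gamma.$$
Suppose that $e_s\le12800\,\Gamma/4^s$, which holds for $s=0$. By Lemma 5, both $e_{s+1}$ and the error of stage $s$ are at most
$$\frac{(1584+1600)\Gamma}{4^s}\le\frac{3200\,\Gamma}{4^s}=\frac{12800\,\Gamma}{4^{s+1}}.$$
Induction proves (8).

For (9), take $s=\lfloor\log_2t\rfloor-2\ge0$. Then $2^{s+1}\le t/2$ and $2\Delta(s+2)\le t/2$. Hence every agent holds the output of stage $s$ or of a later stage. Since $2^s>t/8$, (9) follows from (8). ∎

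**Corollary 1.** Let Assumptions 1 and 2 hold and let $t\ge\max\{4,4\Delta\log_2t\}$. With a suitable design, MDDA attains
$$f(\hat x_i(t))-f^*\le10^6\,\frac{nL\,\nu(\mathcal G)\,d(x^*)}{t^2}\qquad\text{for all }i,$$
using at most $n$ vectors per message. With the lightest edge design it uses at most two vectors per message, and the same bound holds with $\nu_+$ in place of $\nu$.

*Proof.* Apply (9) with $\mu=4.8\,n\nu$, which Lemma 3 allows, and with $\mu=4n\nu_+$. ∎

**Remark 1.** Compared with [1, Theorem 2], the $O(1/t)$ term disappears, $\mathcal X$ may be unbounded, and the guarantee concerns a point that each agent holds. No semidefinite program is needed to obtain the factors $1/(2(1-\beta))$ and $\frac1n\sum_i\ell_{ir}^2$, since Appendix C gives explicit weights for both. We have not optimized the numerical constants.

### C. A Matching Lower Bound

Let $\mathcal X=\{x\in\mathbb R^m:\|x\|\le R\}$. A *$t$-round algorithm with budget $Q\ge1$* works in periods $0,\dots,t$, separated by communication rounds.

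- The agents know $\mathcal G$, $L$ and $\mathcal X$. They may share a random seed and send arbitrary messages.
- During a period, agent $i$ may compute freely and adaptively call the oracle $x\mapsto(f_i(x),\nabla f_i(x))$.
- Whatever the answers, at most $Q$ calls are made in total, at points of norm at most $QR$.
- At the end, each agent $i$ outputs a point $\hat x_i\in\mathcal X$.

The budget may be arbitrarily large. It affects only the dimension of the hard instance.

The lower bounds of [5], [23] split a chain of quadratic terms between two groups of agents. We instead give every agent its own orthonormal system, with the angles between systems prescribed by an optimal kernel.

**Lemma 6.** Let $t\ge\Delta^2$. There exist a finite-dimensional Euclidean space $\mathcal H$, a vector $x^\circ\in\mathcal H$ of norm $R$, and for each agent $i$ a finite, possibly empty, orthonormal family $b_{i,0},b_{i,1},\dots$ in $\mathcal H$, such that:

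- **(a)** $\langle b_{i,k},b_{j,l}\rangle=0$ if $k>l+\ell_{ij}$;
- **(b)** $\langle b_{i,k},x^\circ\rangle=0$ if $k>t+\Delta$;
- **(c)** every $x\in\operatorname{span}\{b_{j,l}:j\le n,\ l\le2t+\Delta\}$ satisfies
$$\sum_{i,k}\langle b_{i,k},x-x^\circ\rangle^2\ge\frac{n\nu R^2}{27t^2}.$$

*Proof.* See Appendix E. ∎

**Theorem 2.** Let Assumption 2 hold, and let $t\ge\Delta^2$ and $Q\ge1$. There is $m_0=m_0(\mathcal G,t,Q)$ with the following property. For every $m\ge m_0$ and every $t$-round algorithm with budget $Q$, there are convex functions $f_1,\dots,f_n$, each $L$-smooth on $\mathbb R^m$, such that with probability at least $9/10$,
$$f(\hat x_i)-f^*\ge\frac{nLR^2\nu(\mathcal G)}{60\,t^2}\qquad\text{for all }i.$$

*Proof.* We combine Lemma 6 with a random rotation and a small flat region, a device of Woodworth and Srebro [24]. Let $H$ be the total number of vectors $b_{i,k}$, and define $\delta>0$ by
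$$2\delta\sqrt H=\big(27^{-1/2}-30^{-1/2}\big)\frac{R\sqrt{n\nu}}t.$$
Let $U:\mathcal H\to\mathbb R^m$ be a uniformly random linear isometry, independent of the seed. Set
$$f_i(x)=\frac L2\sum_k\Big(\max\big\{|\langle b_{i,k},U^Tx-x^\circ\rangle|-\delta,\ 0\big\}\Big)^2.\tag{10}$$
For each $i$ the vectors $Ub_{i,k}$ are orthonormal, so $f_i$ is convex and $L$-smooth. Also $Ux^\circ\in\mathcal X$, and $f^*=f(Ux^\circ)=0$.

Consider a *truncated run*, in which calls by agent $i$ in period $\tau$ are answered using only the terms $k\le t+\Delta+\tau$ of (10). Define
$$\mathcal K_{i,\tau}=\operatorname{span}\{b_{j,l}:\ l+\ell_{ij}\le t+\Delta+\tau\}.$$
This space contains the vectors used in those answers. It also contains $\mathcal K_{j,\tau-1}$ whenever $\ell_{ij}\le1$. By induction, everything agent $i$ computes through period $\tau$ of the truncated run is a function of the seed and of the restriction of $U$ to $\mathcal K_{i,\tau}$.

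Condition on these data. The restriction of $U$ to $\mathcal K_{i,\tau}^\perp$ is then a uniformly random isometry into $(U\mathcal K_{i,\tau})^\perp$. Thus every query or output $x$ of agent $i$ in period $\tau$ satisfies
$$\mathbb E\operatorname{dist}(U^Tx,\mathcal K_{i,\tau})^2\le\frac{Q^2R^2\dim\mathcal H}{m-\dim\mathcal H}.$$
Index the queries by agent, period and serial number. Together with the outputs there are at most $n(t+1)Q+n$ points to consider. By Markov's inequality and a union bound, for large $m$ all these distances are at most $\delta$ with probability at least $9/10$. By averaging, we can fix $U$ so that this event has probability at least $9/10$ over the seed.

On this event, consider a query $x$ of agent $i$ in period $\tau$ and an omitted index $k>t+\Delta+\tau$. By (a), $b_{i,k}\perp\mathcal K_{i,\tau}$. By (b), $b_{i,k}\perp x^\circ$. Therefore $|\langle b_{i,k},U^Tx-x^\circ\rangle|\le\delta$, and the omitted term vanishes at $x$ together with its gradient. The true run thus coincides with the truncated run.

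Finally, on the same event, $U^T\hat x_i$ is within $\delta$ of a point of $\mathcal K_{i,t}$, to which (c) applies. The triangle inequality in $\mathbb R^H$ gives
$$\sqrt{2f(\hat x_i)/L}\ \ge\ \frac{R\sqrt{n\nu}}{\sqrt{27}\,t}-2\delta\sqrt H=\frac{R\sqrt{n\nu}}{\sqrt{30}\,t}.$$
Squaring completes the proof. ∎

**Corollary 2 (optimal rate).** Let Assumption 2 hold, and let $\mathcal X$ be the ball of radius $R$. Suppose that $t\ge16\Delta^2$, $Q\ge n(t+1)$ and $m\ge m_0(\mathcal G,t,Q)$. Let $\varepsilon^*$ be the infimum of the errors that a $t$-round algorithm with budget $Q$ can guarantee at all agents, with probability at least $1/2$, on every instance satisfying Assumption 1. Then
$$\frac1{60}\ \le\ \frac{\varepsilon^*\,t^2}{nLR^2\,\nu(\mathcal G)}\ \le\ 5\cdot10^5.$$

*Proof.* The lower bound is Theorem 2. For the upper bound, $4\Delta\le\sqrt t$ and $\log_2t\le\sqrt t$, so Corollary 1 applies with $d(x)=\frac12\|x\|^2$. In $t$ rounds MDDA makes at most $n(t+1)$ oracle calls, all in $\mathcal X$. ∎

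**Remark 2.** In the setting of Corollary 2, Lemma 4 shows that the two-vector version of MDDA is within $O(\log n)$ of the optimal error on every graph. It is within a constant factor on graphs of bounded treewidth. Indeed, by [18], problem (4) has a maximizer spanning at most $\operatorname{tw}(\mathcal G)+1$ dimensions. Each coordinate is feasible for $\nu_-$, so $\nu_+\le(\operatorname{tw}(\mathcal G)+1)\nu_-$.

## V. EXAMPLE

We compare the bounds analytically on a dense cluster with a thin remote branch. Let $n\ge8$ and $h=\lfloor n^{1/3}\rfloor$. Take a clique on $n-h$ agents, and attach a path of $h$ further agents to one clique vertex $r$.

Here $\sum_i\ell_{ir}^2\le n+h^3\le2n$, so Lemma 4 gives $2/9\le\nu\le\nu_+\le2$. The weights from Appendix C equal $1$ on each clique edge at $r$, equal $j+(j+1)+\dots+h$ on the $j$th edge of the path, and vanish elsewhere.

The diameter is $h+1$. To bound the spectral gap, let $u$ vanish on the clique and equal $j$ at the $j$th vertex of the path. Every mixing matrix $P$ as in Lemma 4 satisfies
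$$(1-\beta)V(u)\le u^T(I-P)u\le h,\qquad V(u)\ge\Big(1-\frac hn\Big)\sum_{j=1}^hj^2\ge\frac{h^3}6.$$
Hence $1/(1-\beta)\ge h^2/6$, however $P$ is chosen. In the setting of Corollary 2, the bounds compare as follows.

| Bound | Factor multiplying $nLR^2/t^2$ | Value on this graph |
|---|---|---|
| Accelerated methods with Chebyshev mixing [4], [9] | $1/(1-\beta)$ | $\Omega(n^{2/3})$ |
| Accelerated method on a spanning tree [5], [6] | $\Delta^2$ | $\Theta(n^{2/3})$ |
| MDDA, two vectors per message | $\nu_+$ | $\Theta(1)$ |
| Lower bound (Theorem 2) | $\nu$ | $\Theta(1)$ |

The remote agents hold a small share of the curvature. MDDA lets the cluster proceed without waiting for them at every step.

## VI. CONCLUSION

For convex $L$-smooth local objectives on a known, fixed undirected graph, the optimal high-dimensional error over a ball after $t\ge16\Delta^2$ rounds is $\Theta(nLR^2\nu(\mathcal G)/t^2)$ when message sizes are unrestricted. Mass-weighted dual averaging attains this rate, and it loses at most a factor $O(\log n)$ with two vectors per message. We do not know whether that loss is necessary for short messages. The optimal error for $t<16\Delta^2$ and the corresponding invariant for stochastic networks are not determined here.

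## APPENDIX A
## PROOF OF LEMMA 2

Put $B=M^{-1}W$, and split it into blocks indexed by the real agents (R) and the virtual agents (V). Call an $n\times n$ matrix *$k$-local* if its $(i,j)$ entry vanishes whenever $\ell_{ij}>k$. By the triangle inequality, the product of a $k$-local and an $l$-local matrix is $(k+l)$-local. By (D3), $(B^k)_{RR}$ is $k$-local.

Define $F_1=B_{RR}$ and $F_k=B_{RV}B_{VV}^{k-2}B_{VR}$ for $k\ge2$. Splitting each product of entries at its first return to a real index gives
$$(B^k)_{RR}=\sum_{l=1}^kF_l\,(B^{k-l})_{RR}.$$
The last summand is $F_k$, so induction shows that $F_k$ is $k$-local.

Since $B\mathbf 1=0$, we may translate coordinates so that $x_0=0$. The virtual variables then start at zero and obey
$$z_{V,k}=z_{V,k-1}-40La_k\,(B_{VV}x_{V,k}+B_{VR}x_{R,k}).$$
By induction in (6),
$$x_{V,k}=\sum_{l<k}p_{k,l}(B_{VV})B_{VR}\,x_{R,l},$$
where $p_{k,l}$ is a polynomial of degree at most $k-l-1$ that does not depend on the objectives. Thus $(Bx_k)_R$ is a known linear combination of the vectors $F_jx_{R,l}$ with $l\le k$ and $j\le k-l+1$.

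At iteration $k$, agent $i$ therefore needs $x_{j,l}$ only if $\ell_{ij}\le k-l+1$. Let agent $j$ send $x_{j,l}$ in round $l$ of the stage. Let every agent store each iterate it receives and forward it once, in the following round. Then $x_{j,l}$ reaches $i$ in round $l+\ell_{ij}-1\le k$, as required. Each message contains at most one iterate from each origin. ∎

## APPENDIX B
## PROOF OF LEMMA 3

*1) Every design has mass at least $4n\nu$.* Choose an $M$-orthonormal eigenbasis $\phi_0=\mathbf 1/\sqrt\mu,\phi_1,\dots$ of $M^{-1}W$. The eigenvalues $\lambda_l$ lie in $[0,1]$. Let $y_l\in\mathbb R^n$ consist of the first $n$ entries of $\phi_l$. Since $(M^{-1}W)^k=\sum_l\lambda_l^k\phi_l\phi_l^TM$, (D3) says that
$$\sum_l\lambda_l^ky_{l,i}y_{l,j}=0\qquad(0\le k<\ell_{ij}).$$

Let $K$ be an optimal kernel. The $(i,j)$ entry of the matrix polynomial $\tilde K(\lambda)=(K(\lambda)-K(0))/\lambda$ involves only powers below $\ell_{ij}$. Hence
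$$\sum_ly_l^T\tilde K(\lambda_l)y_l=0.$$
Note that $\mathbf 1^TK'(0)\mathbf 1\ge0$, because $\mathbf 1^TK(\lambda)\mathbf 1$ is nonnegative on $[0,1]$ and vanishes at $0$. If $\lambda_l=0$, then $y_l$ is constant by (D2), so its term is nonnegative. The term $l=0$ equals $4n\nu/\mu$. Using $K(\lambda_l)\succeq0$ in the remaining terms, we get
$$\frac{4n\nu}\mu\le\sum_{\lambda_l>0}\frac{y_l^TK(0)y_l}{\lambda_l}.\tag{11}$$

For $\zeta\in\mathbb R^n$ orthogonal to $\mathbf 1$, put
$$\theta=\sum_{\lambda_l>0}\frac{(\zeta^Ty_l)^2}{\lambda_l},\qquad u=\sum_{\lambda_l>0}\frac{\zeta^Ty_l}{\lambda_l}\phi_l.$$
Then $u^TWu=\theta$, and by (D2),
$$\theta=\sum_{i\le n}\zeta_iu_i\le\|\zeta\|\sqrt{V(u)}\le\|\zeta\|\sqrt\theta.$$
So $\theta\le\|\zeta\|^2$. The matrix $K(0)$ has trace one and is a sum of matrices $\zeta\zeta^T$ with $\zeta\perp\mathbf 1$. The right side of (11) is therefore at most $1$.

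*2) Construction of a design.* Fix $\mu>\mu'>4n\nu$. Let $\mathcal P$ be the finite-dimensional space of symmetric matrix polynomials with $\deg K_{ij}\le\ell_{ij}$ and $K(0)\mathbf 1=0$. Consider the linear functional
$$\Psi(K)=\operatorname{tr}K(0)-\frac{\mathbf 1^TK'(0)\mathbf 1}{\mu'}\qquad(K\in\mathcal P).$$

We claim that $\Psi$ lies in the convex cone generated by the functionals $K\mapsto y^TK(\lambda)y$, with $y\in\mathbb R^n$ and $\lambda\in(0,1]$. Otherwise, finite-dimensional separation gives a nonzero $K\in\mathcal P$ on which all these functionals are nonnegative and for which $\Psi(K)\le0$. This $K$ is positive semidefinite on $[0,1]$, so its constant trace is positive. It is therefore a positive multiple of a kernel, and $\mu'>4n\nu$ forces $\Psi(K)>0$. This contradiction proves the claim.

After rescaling the vectors, we obtain $\lambda_1,\dots,\lambda_J\in(0,1]$ and $y_1,\dots,y_J\in\mathbb R^n$ such that
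$$\Psi(K)=\sum_{l=1}^J\frac{y_l^TK(\lambda_l)y_l}{\lambda_l}\qquad(K\in\mathcal P).$$
Apply this first to the constant $K=\zeta\zeta^T$ with $\zeta\perp\mathbf 1$. Then apply it to the matrix whose only nonzero entries are $K_{ij}=K_{ji}=\lambda^{k+1}$, where $0\le k<\ell_{ij}$. The results are
$$\sum_l\frac{(\zeta^Ty_l)^2}{\lambda_l}=\|\zeta\|^2,\qquad\frac{1_{\{k=0\}}}{\mu'}+\sum_l\lambda_l^ky_{l,i}y_{l,j}=0.\tag{12}$$

Let $N=J+2$, and define in $\mathbb R^N$
$$
\begin{aligned}
Z&=\operatorname{diag}(0,0,\lambda_1,\dots,\lambda_J),\\
v&=\big(\sqrt{\mu-\mu'},\sqrt{\mu'},0,\dots,0\big),\\
\psi_i&=\big(0,1/\sqrt{\mu'},y_{1,i},\dots,y_{J,i}\big)\qquad(i\le n).
\end{aligned}
$$
Then $Zv=0$, $\|v\|^2=\mu$ and $\langle\psi_i,v\rangle=1$. By (12), $\langle\psi_i,Z^k\psi_j\rangle=0$ for $0\le k<\ell_{ij}$. In particular, $\psi_1,\dots,\psi_n$ are nonzero and pairwise orthogonal.

The first coordinate shows that $v$ is not in their span. We can therefore complete them to an orthogonal basis $\psi_1,\dots,\psi_N$ with no member orthogonal to $v$. Scale the new vectors so that $\langle\psi_i,v\rangle=1$ for all $i$. Set
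$$\mu_i=\|\psi_i\|^{-2},\qquad W_{ij}=\mu_i\mu_j\langle\psi_i,Z\psi_j\rangle.$$

The map $u\mapsto\xi=\sum_i\mu_iu_i\psi_i$ has inverse $u_i=\langle\psi_i,\xi\rangle$ and sends $\mathbf 1$ to $v$. It satisfies $u^TMu=\|\xi\|^2$ and $u^TWu=\xi^TZ\xi$. This proves (D1) and shows that the mass is $\mu$. Moreover, $[(M^{-1}W)^k]_{ij}=\mu_j\langle\psi_i,Z^k\psi_j\rangle$, which gives (D3).

Finally, for $\zeta\perp\mathbf 1$, Cauchy–Schwarz and (12) give
$$\sum_{i\le n}\zeta_iu_i=\sum_{l=1}^J(\zeta^Ty_l)\xi_{l+2}\le\|\zeta\|\sqrt{\xi^TZ\xi}.$$
Taking $\zeta_i=u_i-\bar u$ proves (D2). ∎

## APPENDIX C
## PROOF OF LEMMA 4

*1) Lower bounds.* The indicator of any $\lfloor n/2\rfloor$ agents shows that $\nu_-\ge2/9$.

The convex function $V$ attains its maximum at a vertex $p$ of the polytope given by $\sum_ip_i=0$ and $|p_i-p_j|\le1$ on edges. At a vertex, the tight edges form a connected spanning subgraph. Thus every $|p_i-p_j|$ is an integer, and it is at most $\ell_{ij}$.

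With $\lambda=\sin^2(\theta/2)$, the function $\cos k\theta$ is a polynomial in $\lambda$ of degree $|k|$, whose derivative at $0$ is $-2k^2$. Define
$$K_{ij}(\lambda)=\frac{p_ip_j\cos((p_i-p_j)\theta)}{\|p\|^2}.$$
This is the Gram matrix of the vectors $p_i(\cos p_i\theta,\sin p_i\theta)/\|p\|$, and it is a kernel. Since $\sum_ip_i=0$,
$$\mathbf 1^TK'(0)\mathbf 1=-\frac2{\|p\|^2}\sum_{i,j}p_ip_j(p_i-p_j)^2=4\|p\|^2=4n\nu_-.$$
Hence $\nu\ge\nu_-$. Lemma 3, applied to the lightest edge design, gives $\nu_+\ge\nu$.

*2) The logarithmic bound.* Let $(p_i)$ attain (4), let $g$ be a standard Gaussian vector, and put $u_i=\langle g,p_i\rangle$ and $Y=\max_{\{i,j\}\in\mathcal E}(u_i-u_j)^2$. Then $V(u)\le n\nu_-Y$ and $\mathbb EV(u)=n\nu_+$. Each edge difference is Gaussian with variance at most one, so
$$e^{\mathbb EY/4}\le\mathbb Ee^{Y/4}\le\sqrt2\,|\mathcal E|\le n^2.$$
Thus $\nu_+\le8\nu_-\ln n$.

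*3) The spectral bound.* Put $w_{ij}=(P_{ij}+P_{ji})/(2(1-\beta))$. The left side of (3) equals $u^T(I-P)u/(1-\beta)$, which is at least $V(u)$. The weights sum to at most $n/(2(1-\beta))$.

*4) The distance bound.* Fix a breadth-first tree rooted at $r$, and let $\pi_i$ be its path from $i$ to $r$. By Cauchy–Schwarz,
$$V(u)\le\sum_i(u_i-u_r)^2\le\sum_i\ell_{ir}\sum_{\{j,k\}\in\pi_i}(u_j-u_k)^2.$$
So the weights $w_{jk}=\sum_{i:\{j,k\}\in\pi_i}\ell_{ir}$ satisfy (3). They sum to $\sum_i\ell_{ir}^2$. ∎

## APPENDIX D
## PROOF OF LEMMA 5

Write $e=e(c)$ and $\Omega=\mu d(x^*)$. On $\mathcal X^n\times(\mathbb R^m)^{N-n}$, define
$$\Phi(u)=\sum_{i\le n}\big(f_i(u_i)-\langle c_i,u_i\rangle\big)+20L\langle u,Wu\rangle,\qquad\mathcal D(u)=\sum_{i\le N}\mu_id_i(u_i).$$
Use the norm $\|u\|_M^2=\sum_i\mu_i\|u_i\|^2$. In this norm $\mathcal D$ is 1-strongly convex, and $\Phi$ is convex and $42L$-smooth by (D1), (D2) and (5). The point $u^*=(x^*,\dots,x^*)$ satisfies $\Phi(u^*)=f^*$ and $\mathcal D(u^*)\le\Omega$. Bold letters denote the stacked iterates of (6).

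*1) The bias of the penalty.* Since $\sum_ic_i=0$,
$$\Phi(u)-f^*=\sum_{i\le n}D_{f_i}(u_i,x^*)+\langle\nabla f(x^*),\bar u-x^*\rangle+\sum_{i\le n}\langle c_i^*-c_i,u_i-\bar u\rangle+20L\langle u,Wu\rangle.$$
The vectors $u_i-\bar u$ lie in the range of $\Pi$, so the third term is at least $-e/40-10LV(u)$. By (D2),
$$E(u):=\sum_{i\le n}D_{f_i}(u_i,x^*)+\langle\nabla f(x^*),\bar u-x^*\rangle+10LV(u)\le\Phi(u)-f^*+\frac e{40}.\tag{13}$$
All three terms of $E$ are nonnegative, the second by optimality of $x^*$.

*2) The accelerated estimate.* The point $\mathbf z_k$ minimizes
$$\chi_k(u)=\mathcal D(u)+\sum_{l=1}^ka_l\langle\nabla\Phi(\mathbf x_l),u\rangle.$$
Strong convexity of $\chi_{k-1}$ gives
$$\chi_k(\mathbf z_k)\ge\chi_{k-1}(\mathbf z_{k-1})+\tfrac12\|\mathbf z_k-\mathbf z_{k-1}\|_M^2+a_k\langle\nabla\Phi(\mathbf x_k),\mathbf z_k\rangle.$$
Sum this inequality, and use $\chi_0(\mathbf z_0)=0$ and $\chi_k(\mathbf z_k)\le\chi_k(u^*)$. As in [1, Lemma 3], we obtain
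$$\sum_{l=1}^ka_l\langle\nabla\Phi(\mathbf x_l),\mathbf z_l-u^*\rangle\le\Omega-\frac12\sum_{l=1}^k\|\mathbf z_l-\mathbf z_{l-1}\|_M^2.\tag{14}$$

Next, $\mathbf y_l-\mathbf x_l=(a_l/A_l)(\mathbf z_l-\mathbf z_{l-1})$ and $a_l^2/A_l\le2a$. Smoothness followed by convexity yields
$$
\begin{aligned}
A_l\Phi(\mathbf y_l)&\le A_l\big(\Phi(\mathbf x_l)+\langle\nabla\Phi(\mathbf x_l),\mathbf y_l-\mathbf x_l\rangle\big)+42aL\|\mathbf z_l-\mathbf z_{l-1}\|_M^2\\
&\le A_{l-1}\Phi(\mathbf y_{l-1})+a_l\big(f^*-D_\Phi(u^*,\mathbf x_l)+\langle\nabla\Phi(\mathbf x_l),\mathbf z_l-u^*\rangle\big)+42aL\|\mathbf z_l-\mathbf z_{l-1}\|_M^2.
\end{aligned}
$$
Sum over $l$ and apply (14). Since $\frac12-42aL=2aL$,
$$A_k(\Phi(\mathbf y_k)-f^*)+\sum_{l=1}^k\Big(a_lD_\Phi(u^*,\mathbf x_l)+2aL\|\mathbf z_l-\mathbf z_{l-1}\|_M^2\Big)\le\Omega.$$

Put
$$E_l=E(\mathbf y_l),\qquad\rho_l=L\sum_{i\le n}\|x_{i,l}-y_{i,l}\|^2,\qquad S_l=\rho_l+\sum_{i\le n}D_{f_i}(x^*,x_{i,l}).$$
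The sum in $S_l$ is at most $D_\Phi(u^*,\mathbf x_l)$. By (5) and $a_l/A_l=2/(l+1)$,
$$a_l\rho_l\le\frac{8aLl}{(l+1)^2}\|\mathbf z_l-\mathbf z_{l-1}\|_M^2\le2aL\|\mathbf z_l-\mathbf z_{l-1}\|_M^2.$$
Together with (13), these facts give
$$A_kE_k+\sum_{l=1}^ka_lS_l\le\Omega+\frac{A_ke}{40}\qquad(1\le k\le T).$$
We have $\omega_k=3A_k/((T+2)A_T)\le3a_k/(2A_T)$. Therefore
$$\sum_k\omega_kE_k\le\frac{3\Omega}{A_T}+\frac e{40},\qquad\sum_k\omega_kS_k\le\frac32\Big(\frac\Omega{A_T}+\frac e{40}\Big).$$
Since $A_T\ge T^2/(176L)$, it follows that
$$2\sum_k\omega_k(E_k+S_k)\le\frac{9\Omega}{A_T}+\frac e8\le\frac{1584L\Omega}{T^2}+\frac e8.\tag{15}$$

*3) The new corrections.* Let
$$\eta_k=\frac1L\sum_{i\le n}\|\Pi(\nabla f_i(x_{i,k})-\nabla f_i(x^*))\|^2.$$
Convexity of $D_{f_i}(\cdot,x^*)$ gives
$$\sum_{i\le n}D_{f_i}(x_{i,k},x^*)\le E_k+\sum_{i\le n}\langle\nabla f_i(x_{i,k})-\nabla f_i(x^*),x_{i,k}-y_{i,k}\rangle\le E_k+\frac{\eta_k+\rho_k}2.$$
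Lemma 1 now implies $\eta_k\le S_k+E_k+\eta_k/2$, that is,
$$\eta_k\le2(E_k+S_k).\tag{16}$$
By Jensen's inequality, and because subtracting the mean is a contraction, $e(c^+)\le\sum_k\omega_k\eta_k$. The bound on $e(c^+)$ follows from (15) and (16).

*4) The output.* Let $\bar y_k=\frac1n\sum_{i\le n}y_{i,k}$ and $v_k=LV(\mathbf y_k)$. Convexity of $D_{f_i}(\cdot,x^*)$ gives
$$\sum_{i\le n}\big(D_{f_i}(\bar y_k,x^*)-D_{f_i}(y_{i,k},x^*)\big)\le\sum_{i\le n}\langle\nabla f_i(\bar y_k)-\nabla f_i(x^*),\bar y_k-y_{i,k}\rangle.$$
Insert $\nabla f_i(y_{i,k})$ and $\nabla f_i(x_{i,k})$, and use Assumption 1. The right side is then at most
$$\big(\sqrt{v_k}+\sqrt{\rho_k}+\sqrt{\eta_k}\big)\sqrt{v_k}\le2v_k+\frac{\rho_k+\eta_k}2.$$
Since $f(\bar y_k)-f^*=\sum_iD_{f_i}(\bar y_k,x^*)+\langle\nabla f(x^*),\bar y_k-x^*\rangle$, the definition of $E$ and (16) yield
$$f(\bar y_k)-f^*\le E_k+\frac{\rho_k+\eta_k}2\le2(E_k+S_k).$$
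Finally, $\hat x=\sum_k\omega_k\bar y_k$, so convexity of $f$ and (15) finish the proof. ∎

## APPENDIX E
## PROOF OF LEMMA 6

The argument is a matrix-valued version of Nemirovsky's polynomial method for linear equations [25]. Let $K$ be an optimal kernel, and put $\alpha=\mathbf 1^TK'(0)\mathbf 1=4n\nu$. By Lemma 4, $\alpha\ge8n/9$.

*1) A quadrature inequality.* M. Riesz's interpolation formula [26, Ch. X] states that every trigonometric polynomial $F$ of degree at most $J$ satisfies
$$F'(0)=J\sum_{k=1}^{2J}(-1)^{k+1}w_kF(\theta_k),\qquad\theta_k=\frac{(2k-1)\pi}{2J},\qquad w_k=\frac1{4J^2\sin^2(\theta_k/2)}.$$
Taking $F(\theta)=\sin J\theta$ shows that $\sum_kw_k=1$.

Choose $J=8t+1\le9t$. Let $w$ be the probability measure that places mass $w_k$ at $\sin^2\theta_k$, and let $\Lambda\subset(0,1]$ be its support. For a polynomial $r$ of degree at most $4t$, apply the formula to $F(\theta)=\sin\theta\cdot r(\sin^2\theta)$. Cauchy–Schwarz gives
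$$r(0)^2\le81t^2\sum_{\lambda\in\Lambda}w(\lambda)\,\lambda\,r(\lambda)^2.\tag{17}$$

*2) The orthonormal families.* Let $\mathcal H$ be the space of functions $\Lambda\to\mathbb R^n$, with
$$\langle x,y\rangle=\sum_{\lambda\in\Lambda}w(\lambda)\,\lambda\,x(\lambda)^Ty(\lambda).$$
Let $g_i(\lambda)$ be the $i$th column of $K(\lambda)^{1/2}$, and put $g=\sum_ig_i$. The norm $\gamma_i=\|g_i(\lambda)\|=\sqrt{K_{ii}}$ does not depend on $\lambda$, and $\sum_i\gamma_i^2=1$.

Let $\varphi_0,\dots,\varphi_{|\Lambda|-1}$ be the orthonormal polynomials for the weights $\lambda w(\lambda)$, with $\deg\varphi_k=k$. If $\gamma_i>0$, set $b_{i,k}=\varphi_kg_i/\gamma_i$. Otherwise give agent $i$ the empty family. Then
$$\langle b_{i,k},b_{j,l}\rangle=\frac1{\gamma_i\gamma_j}\sum_{\lambda\in\Lambda}w(\lambda)\,\lambda\,\varphi_k(\lambda)\varphi_l(\lambda)K_{ij}(\lambda).$$
For $i=j$ this proves orthonormality. Since $\deg(\varphi_lK_{ij})\le l+\ell_{ij}$, it also proves (a).

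*3) The vector $x^\circ$.* Define the polynomial $h$ of degree $t$ by
$$h(\sin^2\theta)=\frac{\sin((2t+1)\theta)}{(2t+1)\sin\theta}.$$
It satisfies $h(0)=1$, and $h^2\le1$ and $\lambda h^2\le1/(4t^2)$ on $[0,1]$. Each function $g_i^Tg=(K\mathbf 1)_i$ is a polynomial of degree at most $\Delta$ that vanishes at $0$. So is their sum $S=\mathbf 1^TK\mathbf 1$, which satisfies $S'(0)=\alpha$ and $0\le S\le n$ on $[0,1]$.

Markov's polynomial inequality [27, Ch. 4] states that $\max|p'|\le2\Delta^2\max|p|$ on $[0,1]$ when $\deg p\le\Delta$. Applying it to $S-n/2$ and then to $S'$ gives $|S''|\le2n\Delta^4$. Hence $S(\lambda)/\lambda\le\alpha+n\Delta^4\lambda$.

Put $\tilde x(\lambda)=h(\lambda)g(\lambda)/\lambda$. Since $t\ge\Delta^2$ and $\alpha\ge8n/9$,
$$\|\tilde x\|^2=\sum_{\lambda\in\Lambda}w(\lambda)h(\lambda)^2\frac{S(\lambda)}\lambda\le\alpha+\frac{n\Delta^4}{4t^2}\le\alpha+\frac n4\le\frac{4\alpha}3.$$
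Applying (17) to the polynomial $g^T\tilde x=hS/\lambda$ shows that $\tilde x\ne0$. Set $x^\circ=\kappa\tilde x$ with $\kappa=R/\|\tilde x\|$, so that $\kappa^2\ge3R^2/(4\alpha)$. The function $g_i^Tx^\circ=\kappa h\,(K\mathbf 1)_i/\lambda$ is a polynomial of degree less than $t+\Delta$. This proves (b).

*4) The residual.* A vector $x$ as in (c) has the form $\sum_jp_jg_j$, with polynomials $p_j$ of degree at most $2t+\Delta$. Then
$$r=g^T(x^\circ-x)=\kappa\,\frac{hS}\lambda-\sum_jp_j\,(K\mathbf 1)_j$$
is a polynomial of degree at most $2t+2\Delta\le4t$, and $r(0)=\kappa\alpha$. Use Parseval's identity, then Cauchy–Schwarz with $\sum_i\gamma_i^2=1$, and then (17):
$$
\begin{aligned}
\sum_{i,k}\langle b_{i,k},x-x^\circ\rangle^2&=\sum_{\lambda\in\Lambda}w(\lambda)\,\lambda\sum_{i:\gamma_i>0}\frac{\big(g_i(\lambda)^T(x^\circ-x)(\lambda)\big)^2}{\gamma_i^2}\\
&\ge\sum_{\lambda\in\Lambda}w(\lambda)\,\lambda\,r(\lambda)^2\ge\frac{\kappa^2\alpha^2}{81t^2}\ge\frac{R^2\alpha}{108t^2}=\frac{n\nu R^2}{27t^2}.
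\end{aligned}
$$
This proves (c). ∎
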